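# Exact and High Order Generation of Random Variates by First Order Expansions with Reflection

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 65C10; 41A60; 11K38.
Keywords: Random Variate Generation; Asymptotic Expansions; Discrepancy.

## Abstract

If a probability law depends on a small parameter $\varepsilon$, variates may be produced from an expansion $x^{(0)}+\varepsilon x^{(1)}$ with coefficients independent of $\varepsilon$. Struckmeier proved, in one dimension and for a fixed number $N$ of points, that this adds $o(\varepsilon)$ to the discrepancy. Classically, higher accuracy requires further terms.

We show that two terms can suffice if the expansion is carried out in the unit cube and reflected at its walls. The dimension is arbitrary. We assume that the limit density dominates a positive multiple of a product density, which provides the transformation to the cube.

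Suppose that the distribution function has a uniform expansion of order $m$ whose $k$-th coefficient, $1\le k<m$, satisfies a Hölder condition on boxes with an exponent above $1-k/m$. Then the error in $\varepsilon$ is $o(\varepsilon^m)$ uniformly in $N$, at the price of a factor $O(\log\log N)$ in the sampling error. These exponents are sharp. If the transformed density is twice continuously differentiable in $\varepsilon$ with values in a Hölder space, a first order formula has *exactly* the required law for all small $\varepsilon$. For Struckmeier's Chapman–Enskog density we obtain the error $O(\exp(-c\varepsilon^{-1/5}))$.

## 1 Introduction

Let $f(x;\varepsilon)$ be a probability density with a small parameter $\varepsilon$, and let $F(x;\varepsilon)$ be its distribution function. We ask how well $f$ can be sampled by points which depend linearly on $\varepsilon$. The idea of this paper can be seen from the density

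$$f(x;\varepsilon)=1+\varepsilon\cos\pi x,\qquad x\in[0,1]. \tag{1}$$

Inversion leads to Kepler's equation $x+\frac{\varepsilon}{\pi}\sin\pi x=t$. Its first order solution $t-\frac{\varepsilon}{\pi}\sin\pi t$ has an error of order $\varepsilon^2$.

Now choose the two coefficients differently. Let $U$ have the density $\frac12(1-\sin\pi u)$ on $[0,2]$, and let $V$ be independent of $U$ with

$$\mathbb P\Big(V=(-1)^j\big(j+\tfrac12\big)\Big)=\frac{8}{\pi^2(2j+1)^2},\qquad j=0,1,2,\dots$$

The Fourier series of the triangular wave gives $\mathbb E\sin\pi\varepsilon V=\varepsilon$ for $|\varepsilon|\le1$. Therefore $U+\varepsilon V$, taken modulo 2, has the density

$$\tfrac12\big(1+\varepsilon\cos\pi y-\sin\pi y\;\mathbb E\cos\pi\varepsilon V\big).$$

We fold the line onto $[0,1]$ by

$$\tau(y)=\operatorname{dist}(y,2\mathbb Z). \tag{2}$$

This removes the odd term. Hence $\tau(U+\varepsilon V)$ has exactly the density (1) for every $|\varepsilon|\le 1$. If $\varepsilon$ is read as time, this is the position of a free particle between two specularly reflecting walls.

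**Earlier work.** Struckmeier [10] transforms a pointset $\omega_N\subset[0,1]$ by the first order expansion of $F^{-1}$. For the resulting discrete measure $\bar\mu_N$, his Theorem 8 states

$$D(f,\bar\mu_N)\le D(\omega_N)+o(\varepsilon)\qquad(N\text{ fixed}). \tag{3}$$

Quantile expansions of higher order go back to Cornish and Fisher [4] and to Hill and Davis [7]. They reach order $m$ with a polynomial of degree $m$ in $\varepsilon$, and they involve derivatives of the coefficients of $F$. Ulyanov, Aoshima and Fujikoshi [12] give non-asymptotic error bounds for the first orders. Chernozhukov, Fernández-Val and Galichon [3] improve such expansions by monotone rearrangement.

In several dimensions, the best bounds we know for a single arbitrary measure are those of Aistleitner, Bilyk and Nikolov [1] and of Maga [9]; see Theorem 1. They do not control the dependence of the points on a parameter. Straight-line flows between two prescribed laws are studied in [11], whereas here a whole family of laws is prescribed.

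**Results.** Under the positivity assumption (4) below we prove the following.

1) Suppose that $F$ has a uniform expansion of order $m$ whose coefficients satisfy the Hölder conditions (16). Then a reflected first order expansion has the error $o(\varepsilon^m)$, in every dimension (Theorem 2). In one dimension (3) becomes
$$D(f,\bar\mu_N)\le C\,D(\omega_N)\log\log\frac{16}{D(\omega_N)}+o(\varepsilon^m),$$
uniformly in $N$ and $\omega_N$.

2) Suppose that the density, transformed to the cube, is $C^2$ in $\varepsilon$ with values in a Hölder space. Then the error in $\varepsilon$ vanishes on an interval $[0,\varepsilon_0]$. If the Hölder space is replaced by a space defined by moment bounds, the error is smaller than every power of $\varepsilon$ (Theorem 3).

3) The Hölder exponents in 1) cannot be lowered (Theorem 4). The reflection is also needed. For the introductory example of [10], which is covered by the exact result, no unreflected polynomial of degree $n$ has the error $o(\varepsilon^{n+1})$ (Theorem 5).

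**Remark 1** Our points approximate the law, and an individual point need not follow a quantile. We do not claim that the dependence on $N$ is optimal. The tools are classical: the composition method [5], finite differences, dyadic frequency decompositions, and the plane wave decomposition (filtered back-projection) of tomography, see e.g. [8]. The folding (2) is familiar from billiards and from lattice rules [6].

Section 2 fixes the notation. Section 3 contains the constructions and Section 4 the lower bounds. Section 5 treats the test problems of [10].

## 2 Basic Notations

The constants $C,c>0$ may depend on the dimension $d$, on the family $f$ and on the data in the hypotheses. They never depend on $N$ or $\varepsilon$. The notation $h_\varepsilon=o(\varepsilon^m)$ includes $h_0=0$.

<u>Discrepancy</u>

**Definition 1** *The discrepancy $D(\mu,\mu')$ of two probability measures on $[-\infty,\infty]^d$ is the supremum distance of their distribution functions. A density or a random variable may stand for its law. For a pointset $\omega_N\subset[0,1]$, $D(\omega_N)$ is the discrepancy between its empirical measure and Lebesgue measure.*

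Put $\Lambda_1(N)=1$, $\Lambda_2(N)=\log 2N$ and $\Lambda_d(N)=(\log 2N)^{d-1/2}$ for $d\ge3$.

**Theorem 1 [1, 9]** *For every Borel probability measure $\mu$ on $[0,1]^d$ and every $N\geq1$ there are $N$ points whose empirical measure $\mu_N$ satisfies $D(\mu,\mu_N)\le C_d\Lambda_d(N)/N$.*

The case $d=1$ is inversion, the case $d=2$ is [9, Theorem 1], and the case $d\ge3$ is [1, Theorem 1].

<u>First order variates</u>

Let $\Omega\subset\mathbb R^d$ be a product of open intervals, bounded or not. Let $f(\cdot;\varepsilon)$, $0\le\varepsilon\le\varepsilon_1$, be probability densities on $\Omega$. We assume throughout that there are a constant $\kappa>0$ and a product probability density $g(x)=g_1(x_1)\cdots g_d(x_d)$ on $\Omega$ with

$$f(x;0)\ge\kappa\, g(x)>0\qquad\text{a.e. on }\Omega. \tag{4}$$

If $d=1$ and $f(\cdot;0)>0$ a.e., one may take $g=f(\cdot;0)$.

Let $G$ be the map which applies the distribution function of $g_i$ to the $i$-th coordinate. It is a homeomorphism from the closure of $\Omega$ in $[-\infty,\infty]^d$ onto $[0,1]^d$, and it preserves discrepancies. It transforms $f$ into the density

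$$b(u;\varepsilon)=\frac{f(G^{-1}(u);\varepsilon)}{g(G^{-1}(u))},\qquad b(\cdot;0)\ge\kappa .$$

**Definition 2** *A first order variate is a family*

$$X^\varepsilon=G^{-1}\big(\tau(U+\varepsilon V)\big), \tag{5}$$

*where the random vectors $U,V\in\mathbb R^d$ do not depend on $\varepsilon$ and $\tau$ acts on each coordinate. A first order pointset consists of $N$ points*

$$\bar x_\nu=G^{-1}\big(\tau(x_\nu^{(0)}+\varepsilon x_\nu^{(1)})\big),\qquad \nu=1,\dots,N, \tag{6}$$

*with coefficients independent of $\varepsilon$. Its empirical measure is denoted by $\bar\mu_N^\varepsilon$.*

For $g=1$ on the cube, (6) equals $x_\nu^{(0)}+\varepsilon x_\nu^{(1)}$ as long as this point lies in the cube.

**Remark 2** We admit points on the boundary of $\Omega$, possibly at infinity. Their proportion is at most $2d$ times the discrepancy. Moving them into $\Omega$ therefore multiplies the discrepancy by at most $2d+1$.

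<u>The box norm</u>

Let $\mathbb T^d=(\mathbb R/2\mathbb Z)^d$, with normalized Lebesgue measure. A box in $\mathbb T^d$ is a product of arcs. For a finite signed measure $\mu$, and likewise for an integrable function, put

$$\|\mu\|_\square=\sup_{Q\text{ box}}|\mu(Q)|.$$

This norm is invariant under translations and is dominated by the $L^1$ norm.

We identify a function on the cube with its composition with $\tau$. The preimage of $[0,u]$ under $\tau$ is a box. Hence, if $Y$ has the law $\mu$ on $\mathbb T^d$,

$$D\big(f(\cdot;\varepsilon),G^{-1}(\tau(Y))\big)\le\|b(\cdot;\varepsilon)-\mu\|_\square . \tag{7}$$

Conversely, every box in $\mathbb T^d$ splits into at most $3^d$ boxes which $\tau$ maps isometrically onto boxes of the cube. So bounds for integrals over boxes pass from the cube to the torus, up to a constant factor.

<u>Trigonometric polynomials</u>

We use the characters $e^{\mathrm i\pi\xi\cdot y}$, $\xi\in\mathbb Z^d$, and write $e_i$ for the $i$-th unit vector. Fix an even function $\chi$, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$, with $|\chi^{(n)}|\le C^{n+1}n!^2$ for all $n$ (a Gevrey cutoff). The operators $\partial_i^{-1}$ and $|\partial_i|$ have the multipliers $(\mathrm i\pi\xi_i)^{-1}$ and $\pi|\xi_i|$. We need the inequalities of Bohr and Bernstein in the following form.

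**Lemma 1** *Let $P$ be a trigonometric polynomial whose frequencies satisfy $0<R\le|\xi_i|\le R'$. Then, for $\|\cdot\|=\|\cdot\|_\infty$ and for $\|\cdot\|=\|\cdot\|_\square$,*

$$\|\partial_i^{-1}P\|\le CR^{-1}\|P\|,\qquad \|\partial_iP\|+\big\||\partial_i|P\big\|\le CR'\|P\| .$$

*Moreover $\|P\|_\square\le CR^{-1}\|P\|_\infty$.*

**Proof**
The functions $(1-\chi(\zeta))/\zeta$, $\zeta\chi(\zeta/2)$ and $|\zeta|\chi(\zeta/2)$ belong to $H^1(\mathbb R)$, so they are Fourier transforms of integrable functions. Put $\zeta=\xi_i/R$ in the first and $\zeta=\xi_i/R'$ in the others. This represents the three operators on $P$ as integrals of translations, with total weights at most $C/R$, $CR'$ and $CR'$. For the last assertion, integrate over the $i$-th side of the box first. ■

In one variable let $S_l$, $l\geq0$, have the multiplier $\chi(2^{-l}\xi)$. Put $\Delta_0=S_0$, which is the mean value, and $\Delta_l=S_l-S_{l-1}$. For $l\ge1$ the frequencies of $\Delta_l$ satisfy $2^{l-2}<|\xi|<2^l$. Its kernel $\varphi_l$ is even, and Poisson summation gives

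$$|\varphi_l(y)|+2^{-l}|\varphi_l'(y)|\le C2^l(1+2^l|y|)^{-4},\qquad |y|\le1 . \tag{8}$$

The kernel of $S_l$ obeys the same bound, and $S_l^{\otimes d}$ converges strongly to the identity on $L^1(\mathbb T^d)$.

## 3 First Order Expansions with Reflection

Particles with a common velocity $v$ transport their density rigidly. If this density is $w+q(y)$ with a constant $w$, only the wave $q(y-\varepsilon v)$ changes with $\varepsilon$. We shall therefore write $b(\cdot;\varepsilon)-b(\cdot;0)$ as a sum of travelling waves. By (4), enough constant density is available if their amplitudes add up to at most $\kappa$.

**Lemma 2** *Let $q_1,q_2,\dots$ be real continuous functions of mean zero on $\mathbb T^d$, and let $v_n\in\mathbb R^d$. Suppose that $w_n=\|q_n\|_\infty$ satisfies $\sum w_n\le\kappa$. Put*

$$h_\varepsilon=\Big\|b(\cdot;\varepsilon)-b(\cdot;0)-\sum_{n\geq1} q_n(\cdot-\varepsilon v_n)\Big\|_\square . \tag{9}$$

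*1) There is a first order variate with $D(f(\cdot;\varepsilon),X^\varepsilon)\le h_\varepsilon$ for all $\varepsilon$.*

*2) For all $K\geq0$ and $N\ge2$ there is a first order pointset such that, for all $\varepsilon$,*

$$D(f(\cdot;\varepsilon),\bar\mu_N^\varepsilon)\le C_d(K+1)\frac{\Lambda_d(N)}{N}+\sum_{n>K}\|q_n\|_\square+h_\varepsilon . \tag{10}$$

*3) If $d=1$, there are functions $x^{(0)},x^{(1)}$ on $[0,1]$ with the following property. For every $\omega_N=\{t_1,\dots,t_N\}$, the pointset with coefficients $x^{(0)}(t_\nu),x^{(1)}(t_\nu)$ satisfies, for all $K$ and $\varepsilon$,*

$$D(f(\cdot;\varepsilon),\bar\mu_N^\varepsilon)\le(4K+6)D(\omega_N)+\sum_{n>K}w_n+h_\varepsilon . \tag{11}$$

**Proof**
The functions
$$\varrho_0=b(\cdot;0)-\sum_{n\geq1} w_n,\qquad \varrho_n=w_n+q_n\quad(n\ge1)$$
are non-negative. Their masses are $w_0=1-\sum_{n\ge1}w_n$ and $w_n$. Put $v_0=0$.

Choose an index $n\geq0$ with probability $w_n$, let $V=v_n$, and draw $U$ from $\varrho_n/w_n$. On the torus, $U+\varepsilon V$ has the density
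$$\sum_{n\geq0}\varrho_n(y-\varepsilon v_n)=b(y;0)+\sum_{n\geq1}q_n(y-\varepsilon v_n).$$
Now 1) follows from (7).

For 2), discard the waves with $n>K$ and define $\varrho_0,w_0$ accordingly. This increases (9) by at most $\sum_{n>K}\|q_n\|_\square$. Choose non-negative integers $N_0,\dots,N_K$ with sum $N$ and $|N_n-Nw_n|<1$. Theorem 1, rescaled to $[0,2]^d$, and inclusion–exclusion give $N_n$ points whose counting measure differs from $N\varrho_n$ by at most $C_d\Lambda_d(N)$ in the box norm. We give these points the velocity $v_n$. By translation invariance the same bound holds for every $\varepsilon$. Summation over $n$ yields (10).

For 3), lay out consecutive intervals $J_0,J_1,\dots$ of lengths $w_0,w_1,\dots$ in $[0,1]$. On $J_n$ let $x^{(1)}=v_n$, and let $x^{(0)}$ be the quantile function of $\varrho_n/w_n$ on $[0,2]$, rescaled to $J_n$. At a leftover endpoint the values are arbitrary. For uniform $t$ this is the variate of 1).

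For fixed $u$ and $\varepsilon$, the set $\{t:\tau(x^{(0)}(t)+\varepsilon x^{(1)}(t))\le u\}$ meets each $J_n$ in at most two intervals. On any interval, the empirical measure of $\omega_N$ and Lebesgue measure differ by at most $2D(\omega_N)$. The complement of $J_0\cup\dots\cup J_K$ is an interval, and both measures give it a mass of at most $\sum_{n>K}w_n+2D(\omega_N)$. This proves (11). ■

A term $\varepsilon^kP$ can be imitated by a few waves which together form a finite difference.

**Lemma 3** *Let $1\le k\le m$ and $v>0$. Let $P$ be a real trigonometric polynomial with frequencies in $0<R\le|\xi_i|\le R'$. Then there are real trigonometric polynomials $q_0,\dots,q_m$ of mean zero with*

$$\sum_{j=0}^m\|q_j\|_\infty\le C_m(vR)^{-k}\|P\|_\infty \tag{12}$$

*and, for all $\varepsilon\ge0$,*

$$\Big\|\sum_{j=0}^mq_j(\cdot-\varepsilon jve_i)-\varepsilon^kP\Big\|_\square\le C_m\,\varepsilon^k\|P\|_\square\,\min\{1,\varepsilon vR'\}^{m+1-k}. \tag{13}$$

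**Proof**
Let $\lambda_0,\dots,\lambda_m$ solve the Vandermonde system
$$\sum_j\lambda_jj^s=k!\,\delta_{sk},\qquad 0\le s\le m .$$
Put $q=(-v)^{-k}\partial_i^{-k}P$ and $q_j=\lambda_jq$. Lemma 1 gives (12).

Expand $q(y-\varepsilon jve_i)$ to order $m$, with the integral form of the remainder. After summation over $j$, the Taylor polynomials leave only $(-\varepsilon v)^k\partial_i^kq=\varepsilon^kP$. By Lemma 1 the remainder has box norm at most

$$C_m(\varepsilon v)^{m+1}\|\partial_i^{m+1}q\|_\square\le C_m\,\varepsilon^k(\varepsilon vR')^{m+1-k}\|P\|_\square . \tag{14}$$

If we expand only to order $k-1$, the Taylor polynomials cancel. So the sum of the waves has box norm at most $C_m(\varepsilon v)^k\|\partial_i^kq\|_\square=C_m\varepsilon^k\|P\|_\square$. Together with (14) this gives (13). ■

By (12) the waves must be fast in order to have small amplitudes. By (13) they must be slow in order to be accurate. Condition (16) below makes these demands compatible.

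**Theorem 2** *Assume (4) and let $m\ge1$. Let $a_0=f(\cdot;0)$, $a_1,\dots,a_m\in L^1(\Omega)$ and $A_k(x)=\int_{\Omega\cap\{y\le x\}}a_k(y)\,dy$. Suppose that*

$$F(x;\varepsilon)=\sum_{k=0}^m\varepsilon^kA_k(x)+o(\varepsilon^m)\quad\text{uniformly in }x. \tag{15}$$

*Suppose also that there are constants $M$ and $\alpha_k$ such that, for $1\le k<m$ and all boxes $Q\subset\Omega$,*

$$\Big|\int_Qa_k\Big|\le M\Big(\int_Qg\Big)^{\alpha_k},\qquad 1-\frac km<\alpha_k\le1 . \tag{16}$$

*Then there are $C$ and $h_\varepsilon=o(\varepsilon^m)$, both independent of $N$, such that the following bounds hold for all $\varepsilon\in[0,\varepsilon_1]$.*

*1) There is a first order variate with $D(f(\cdot;\varepsilon),X^\varepsilon)\le h_\varepsilon$.*

*2) For every $N\geq2$ there is a first order pointset with*

$$D(f(\cdot;\varepsilon),\bar\mu_N^\varepsilon)\le C\,\frac{\Lambda_d(N)\log\log 16N}{N}+h_\varepsilon . \tag{17}$$

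*3) If $d=1$, there are fixed functions $x^{(0)},x^{(1)}$ on $[0,1]$ which turn every pointset $\omega_N$ into a first order pointset with*

$$D(f(\cdot;\varepsilon),\bar\mu_N^\varepsilon)\le C\,D(\omega_N)\log\log\frac{16}{D(\omega_N)}+h_\varepsilon . \tag{18}$$

**Proof**
Put $b_k=(a_k/g)\circ G^{-1}$. By (15), the functions $b_1,\dots,b_m$ have mean zero, and

$$\Big\|b(\cdot;\varepsilon)-b(\cdot;0)-\sum_{k=1}^m\varepsilon^kb_k\Big\|_\square=o(\varepsilon^m). \tag{19}$$

The inequality $\alpha_k>1-k/m$ is equivalent to $(1-\alpha_k)(m-k)/k<\alpha_k$. Hence we can fix $\eta\in(0,1]$ such that, with $\theta=1+\eta$,

$$\rho_k:=\eta+\frac{(1-\alpha_k)\theta+2\eta}{k}\quad\text{satisfies}\quad\rho_k\,(m-k+\eta)<\alpha_k\qquad(1\le k<m). \tag{20}$$

We construct the waves in generations $p=0,1,2,\dots$, using a large constant $H$ which is fixed at the end.

*Dyadic pieces.* Let $k<m$ and $\alpha=\alpha_k$. For $\mathbf l\in\mathbb N_0^d$ put $\Delta_{\mathbf l}=\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d}$ and $|\mathbf l|=l_1+\dots+l_d$. For $l\ge1$ and $|y|\le1$ we have
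$$\varphi_l(y)=\varphi_l(1)-\int_0^1\varphi_l'(r)\,\mathbf 1_{[-r,r]}(y)\,dr ,$$
and (8) gives
$$|\varphi_l(1)|+\int_0^1|\varphi_l'(r)|\,r^\alpha\,dr\le C2^{(1-\alpha)l}.$$
Thus the kernel of $\Delta_{\mathbf l}$ is a superposition of indicator functions of boxes. Applying (16) to each of them, we obtain the first of the bounds

$$\|\Delta_{\mathbf l}b_k\|_\infty\le C2^{(1-\alpha)|\mathbf l|},\qquad\|\Delta_{\mathbf l}b_k\|_\square\le C2^{-\alpha|\mathbf l|}. \tag{21}$$

The second follows by taking the antiderivative in every coordinate with $l_i\ge1$ and using Lemma 1. In particular $b_k=\sum_{\mathbf l\ne0}\Delta_{\mathbf l}b_k$, with absolute convergence in the box norm.

*Groups.* To $\mathbf l\ne0$ we attach the first index $i$ for which $l_i$ is maximal, and the integers $p,p'\ge0$ with
$$\theta^p\le|\mathbf l|<\theta^{p+1},\qquad\theta^{p'}\le l_i<\theta^{p'+1}.$$
Since $|\mathbf l|/d\le l_i\le|\mathbf l|$, we have $0\le p-p'\le C$. So each generation $p$ contains a bounded number of triples $(i,p,p')$.

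Let $P$ be the sum of the $\Delta_{\mathbf l}b_k$ which belong to one triple, and put $S=\theta^p$. The sum has at most $CS^d$ terms. By (21),
$$\|P\|_\infty\le C2^{((1-\alpha)\theta+\eta)S},\qquad\|P\|_\square\le CS^d2^{-\alpha S}.$$
The frequencies of $P$ satisfy $R\le|\xi_i|\le R'$ with $R=2^{\theta^{p'}-2}$ and $R'=2^{\theta^{p'+1}}$. Note that $R'/R\le4\cdot2^{\eta S}$.

We apply Lemma 3 with the speed $v$ given by
$$(vR)^k=H\,2^{((1-\alpha)\theta+2\eta)S}.$$
By (12), the amplitudes of the resulting waves add up to at most

$$CH^{-1}2^{-\eta\theta^p}, \tag{22}$$

where $C$ does not depend on $H$. Moreover $vR'\le4H^{1/k}2^{\rho_kS}$. Since $\min\{1,z\}^{m+1-k}\le z^{m-k+\eta}$ for $z\geq0$, the error (13) is at most
$$C_H\,\varepsilon^{m+\eta}\,S^d\,2^{-(\alpha-\rho_k(m-k+\eta))S}.$$
By (20) this is summable over all triples. Hence the waves reproduce $\varepsilon^kb_k$ up to $O(\varepsilon^{m+\eta})$ in the box norm.

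*The last coefficient.* Trigonometric polynomials are dense in $L^1$. So $b_m=\sum_{p\geq0}P_p$ with real trigonometric polynomials $P_p$ of mean zero and $\sum\|P_p\|_1<\infty$. Split $P_p$ into parts $P_{p,1},\dots,P_{p,d}$ according to the first coordinate in which the frequency is not zero. Each part is a difference of two partial averages of $P_p$, so $\|P_{p,i}\|_1\le2\|P_p\|_1$.

Apply Lemma 3 to $P_{p,i}$ with $k=m$, and choose the speed $v_{p,i}$ so large that the bound (22) holds again. If $R'_p$ bounds the frequencies of $P_p$, the total error is at most
$$C\varepsilon^m\sum_{p,i}\|P_p\|_1\min\{1,\varepsilon v_{p,i}R'_p\}.$$
This is $o(\varepsilon^m)$ by dominated convergence.

*Conclusion.* Every generation contains a bounded number of waves. By (22) we can fix $H$ so that all amplitudes add up to at most $\kappa$. By (19) and the error bounds above, the quantity (9) is $o(\varepsilon^m)$.

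Enumerate the waves by generations. By (22), for every $\delta\in(0,1]$ there is $K\le C\log\log(16/\delta)$ with
$$\sum_{n>K}\|q_n\|_\square\le\sum_{n>K}w_n\le\delta .$$
The theorem follows from Lemma 2, with $\delta=1/N$ in 2) and $\delta=D(\omega_N)$ in 3). ■

**Remark 3** No continuity of the $a_k$ is required. By Hölder's inequality, (16) holds if $a_k/g\in L^p(g\,dx)$ for some $p>m/k$.

**Remark 4** For $m=1$ condition (16) is empty. If also $d=1$ and $g=a_0$, one obtains (3) uniformly in $N$, with the factor 1 in front of $D(\omega_N)$.

To see this, let $B=A_1\circ A_0^{-1}$, which is continuous and vanishes at 0 and 1. Take $x^{(0)}(t)=t$ and $x^{(1)}(t)=-B(t)$, and put $u=\tau(t-\varepsilon B(t))$. Let $\varpi$ be the modulus of continuity of $B$ at $\varepsilon\|B\|_\infty$. Without a reflection we have $|u+\varepsilon B(u)-t|\le\varepsilon\varpi$. A reflection can only occur if $|B(t)|\le\varpi$, and then this quantity is at most $3\varepsilon\varpi$. Thus $F(\bar x_\nu;\varepsilon)=t_\nu+o(\varepsilon)$ uniformly in $t_\nu$, which gives the claim.

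We now remove the error in $\varepsilon$. Let $C^\gamma$, $0<\gamma<1$, be the Hölder space on $[0,1]^d$. For $\beta\ge0$ let $E_\beta$ be the Banach space of functions on $[0,1]^d$ with finite norm $\sup_{p\ge1}p^{-\beta}\|\cdot\|_p$.

**Theorem 3** *Assume (4), and let $\mathcal X=C^\gamma$ or $\mathcal X=E_\beta$. Suppose that*
$$\sigma(\varepsilon)=b(\cdot;\varepsilon)-b(\cdot;0)$$
*is a $C^r$ map from $[0,\varepsilon_1]$ into $\mathcal X$, for an integer $r\ge2$. Then there are $\varepsilon_0>0$ and a first order variate with $D(f(\cdot;\varepsilon),X^\varepsilon)\le h_\varepsilon$ for $0\le\varepsilon\le\varepsilon_0$, where*

$$h_\varepsilon=0\quad\text{if }\mathcal X=C^\gamma,\qquad h_\varepsilon=C\exp\big(-c\,\varepsilon^{-1/(\beta+2)}\big)\quad\text{if }\mathcal X=E_\beta . \tag{23}$$

*Moreover, for every $N\ge2$ there is a first order pointset with*

$$D(f(\cdot;\varepsilon),\bar\mu_N^\varepsilon)\le C\,\frac{\Lambda_d(N)\,N^{1/r}\log N}{N}+h_\varepsilon,\qquad0\le\varepsilon\le\varepsilon_0 . \tag{24}$$

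*If $\sigma$ is given near 0 by a power series which converges in $\mathcal X$, the factor $N^{1/r}\log N$ may be replaced by $(\log N)^3$.*

**Proof**
Continue $\sigma$ to small negative $\varepsilon$ by its Taylor polynomial of degree $r$, or by its power series in the analytic case.

*Frequency bands.* For $1\le i\le d$ and $l\ge1$ let
$$\Pi_{i,l}=S_{l-1}^{\otimes(i-1)}\otimes\Delta_l\otimes S_l^{\otimes(d-i)} .$$
Then $\sum_i\Pi_{i,l}=S_l^{\otimes d}-S_{l-1}^{\otimes d}$. Hence $\sum_l\sum_i\Pi_{i,l}q=q$ in $L^1$ for every $q$ of mean zero. Furthermore

$$\|\Pi_{i,l}q\|_\infty\le CM_l\|q\|_{\mathcal X}, \tag{25}$$

where $M_l=2^{-\gamma l}$ for $C^\gamma$ and $M_l=l^\beta$ for $E_\beta$. In the first case this follows from (8), because $\varphi_l$ has mean zero. In the second case, the kernel of $\Pi_{i,l}$ has $L^1$ norm at most $C$ and supremum at most $C2^{ld}$. So $\|\Pi_{i,l}q\|_\infty\le C2^{ld/p}\|q\|_p$, and we take $p=l$.

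Let $T\in(0,1]$ be small. Put $T_l=T$ for $C^\gamma$ and $T_l=T\,l^{-\beta-2}$ for $E_\beta$. In both cases $\sum_lT_lM_l\le CT$. Until $T$ is fixed, the constants do not depend on it.

*The waves of one band.* Fix $i$ and $l$, and put
$$B(s)=\chi(s)\,\Pi_{i,l}\,\sigma(T_ls).$$
Since $\sigma(0)=0$, the Leibniz rule and (25) give

$$\sup_s\|\partial_s^nB(s)\|_\infty\le C^{n+1}n!^2\,T_lM_l \tag{26}$$

for $0\le n\le r$, and for all $n$ in the analytic case.

For a frequency $\xi$ of the band put $\zeta=2^{-l}\xi_i$, so that $\frac14<|\zeta|<1$. The Fourier coefficient $\hat B(\xi,s)$ is a $C^2$ function of $s$ with support in $(-1,1)$. We expand it into a Fourier series on the larger interval $|s|\le1/|\zeta|$:

$$\hat B(\xi,s)=\sum_{j\in\mathbb Z}\hat q_j(\xi)\,e^{-\mathrm i\pi j\zeta s},\qquad\hat q_j(\xi)=\frac{|\zeta|}{2}\int_{-1}^1\hat B(\xi,s)\,e^{\mathrm i\pi j\zeta s}\,ds . \tag{27}$$

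Let $q_{i,l,j}$ be the trigonometric polynomial with coefficients $\hat q_j(\xi)$. It has mean zero, and it is real because $\hat q_j(-\xi)=\overline{\hat q_j(\xi)}$. Multiplication by $e^{-\mathrm i\pi j\zeta s}$ is the translation by $sj2^{-l}e_i$. With $v_{i,l,j}=j2^{-l}T_l^{-1}e_i$ and $s=\varepsilon/T_l$, formula (27) therefore gives the identity

$$\sum_{j\in\mathbb Z}q_{i,l,j}(\cdot-\varepsilon v_{i,l,j})=\Pi_{i,l}\,\sigma(\varepsilon),\qquad0\le\varepsilon\le T_l/2 . \tag{28}$$

*Amplitudes.* For $j\ne0$, $n$ integrations by parts yield
$$\hat q_j(\xi)=\frac{|\zeta|}{2}(-\mathrm i\pi j\zeta)^{-n}\int_{-1}^1\partial_s^n\hat B(\xi,s)\,e^{\mathrm i\pi j\zeta s}\,ds .$$
The exponential is again a translation. By Lemma 1, the multiplier $|\zeta|\zeta^{-n}$ increases the supremum norm on this band by a factor of at most $C^{n+1}$. With (26) we get
$$\|q_{i,l,j}\|_\infty\le C^{n+1}n!^2\,|j|^{-n}\,T_lM_l .$$
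Without integration by parts we have $\|q_{i,l,j}\|_\infty\le CT_lM_l$ for all $j$. Take $n=r$, or $n=\lfloor c'\sqrt{|j|}\rfloor$ with a small $c'>0$ in the analytic case. This gives

$$\|q_{i,l,j}\|_\infty\le CT_lM_lz_j,\qquad\|q_{i,l,j}\|_\square\le C2^{-l}T_lM_lz_j , \tag{29}$$

with $z_j=(1+|j|)^{-r}$ or $z_j=e^{-c\sqrt{|j|}}$, respectively. The second bound follows from the first by Lemma 1.

Since $r\ge2$, all amplitudes add up to at most $CT$. We fix $T$ with $CT\le\kappa$ and put $\varepsilon_0=T/2$. Then Lemma 2 applies.

*The error.* Let $0<\varepsilon\le\varepsilon_0$. For $C^\gamma$, (28) holds for all bands, so (9) vanishes. For $E_\beta$, it holds for $l\le l_\varepsilon=(\varepsilon_0/\varepsilon)^{1/(\beta+2)}$. For larger $l$, both sides of (28) have box norm at most $C2^{-l}l^\beta$, by (25), (29) and Lemma 1. So (9) is at most $C\sum_{l>l_\varepsilon}2^{-l}l^\beta$. At $\varepsilon=0$ it vanishes in both cases. This proves (23).

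*Pointsets.* In (10) we keep the waves with $l\le\lceil\log_2N\rceil$ and $|j|\le J$. Their number is $K\le CJ\log N$. By (29), the box norms of the other waves add up to at most $C/N+C\sum_{|j|>J}z_j$. The choice $J=\lceil N^{1/r}\rceil$ gives (24). In the analytic case we take $J=\lceil C(\log N)^2\rceil$. ■

**Corollary 1** *Let $\Phi\circ G^{-1}$ be a Borel function with finite Hardy–Krause variation $V[\Phi]$ on $[0,1]^d$. For the pointsets of Theorems 2 and 3, the error*
$$\Big|\int_\Omega\Phi(x)f(x;\varepsilon)\,dx-\frac1N\sum_{\nu=1}^N\Phi(\bar x_\nu)\Big|$$
*is at most $V[\Phi]$ times the right side of (17), (18) or (24), respectively.*

**Proof**
For any probability measure on the cube, the integration error is at most the Hardy–Krause variation times the discrepancy with respect to that measure [2]. ■

## 4 Lower Bounds

A first order pointset is a first order variate for which $(U,V)$ is uniformly distributed on $N$ pairs. The following results therefore apply to pointsets as well. We first show that equality cannot be admitted in $\alpha_k>1-k/m$.

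**Theorem 4** *Let $1\le k<m$, $\alpha=1-k/m$, $\Omega=(0,1)$ and $g=1$. The densities*
$$f(x;\varepsilon)=1+\varepsilon^k(\alpha x^{\alpha-1}-1),\qquad0\le\varepsilon\le1,$$
*satisfy the assumptions of Theorem 2, except that $\alpha_k=\alpha$. There is no sequence of first order variates $X_N^\varepsilon$ with*

$$D(f(\cdot;\varepsilon),X_N^\varepsilon)\le\delta_N+h_\varepsilon,\qquad0\le\varepsilon\le\varepsilon_0, \tag{30}$$

*where $\varepsilon_0>0$, $\delta_N\to0$ and $h_\varepsilon=o(\varepsilon^m)$.*

**Proof**
For an interval $I\subset\Omega$, both $\int_I\alpha x^{\alpha-1}dx$ and $|I|$ are at most $|I|^\alpha$. This gives the first assertion.

Fix $a\in(0,1)$ and put $r_j=a2^{-jm}$. Consider a single path $\tau(u+\varepsilon v)$ with starting point $x=\tau(u)$. Let $s_j$ be the proportion of $\varepsilon\in[2^{-j},2^{1-j}]$ for which the path lies in $[0,r_j]$. We claim that

$$\sum_{j=1}^n\frac{s_j}{r_j}\le n+\min\Big\{\frac{20}{x},\frac{2}{r_n}\Big\}. \tag{31}$$

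The bound $2/r_n$ follows from $s_j\le1$. For the same reason, the indices with $r_j\ge x/2$ contribute at most $4/x$.

Now let $r_j<x/2$ and $s_j>0$, and put $L_j=2^{-j}|v|$. Since $\tau$ is 1-Lipschitz, $L_j>x/4$. An interval of length $L_j$ meets $\{\tau\le r_j\}$ in a set of measure at most $r_j(L_j+2)$. Hence $s_j/r_j\le1+2/L_j$, and these indices contribute at most $n+16/x$. This proves (31).

Assume (30), and take the expectation of (31) for the variate $X_N^\varepsilon$. The minimum in (31) is a monotone function of $x$ with values in $[0,2/r_n]$. So (30) at $\varepsilon=0$ gives
$$\sum_{j=1}^n\frac{\mathbb E s_j}{r_j}\le n+2+20\log\frac1{r_n}+\frac{2\delta_N}{r_n}.$$
On the other hand, for $\varepsilon\geq2^{-j}$ we have $F(r_j;\varepsilon)\ge2^{-jk}r_j^\alpha=a^{\alpha-1}r_j$. For large $j$, (30) then yields
$$\frac{\mathbb E s_j}{r_j}\ge a^{\alpha-1}-\frac{\delta_N}{r_j}-o(1),$$
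where $o(1)$ refers to $j\to\infty$ and does not depend on $N$.

Combine the two estimates and let $N\to\infty$. Then divide by $n$ and let $n\to\infty$. We obtain $a^{\alpha-1}\le1+20m\log2$, which is false for small $a$. ■

Next we compare with expansions of any fixed degree without reflection. We use the introductory example of [10],

$$f(x;\varepsilon)=\frac{3(1+\varepsilon x^2)}{3+\varepsilon},\qquad x\in[0,1]. \tag{32}$$

**Theorem 5** *Let $f$ be given by (32). Let $Y^\varepsilon=Y_0+\varepsilon Y_1+\dots+\varepsilon^nY_n$ with arbitrary real random variables $Y_0,\dots,Y_n$. Then there is $c_n>0$, depending only on $n$, such that*
$$\max_{0\le j\le n+1}D\big(f(\cdot;j\varepsilon),Y^{j\varepsilon}\big)\ge c_n\,\varepsilon^{n+1},\qquad0<\varepsilon\le\frac1{n+1}.$$

**Proof**
Denote the maximum by $\delta$. The mean of (32) is $M(\varepsilon)=\frac34-\frac{3}{4(3+\varepsilon)}$. Let $Z_j$ be the point of $[0,1]$ nearest to $Y^{j\varepsilon}$. Then
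$$|\mathbb EZ_j-M(j\varepsilon)|\le\delta,\qquad\mathbb P(Z_j\ne Y^{j\varepsilon})\le2\delta .$$
The difference of order $n+1$ of $Z_0,\dots,Z_{n+1}$ is bounded by $2^{n+1}$. It vanishes when all $Z_j$ equal $Y^{j\varepsilon}$, because $Y^\varepsilon$ has degree at most $n$. So the same difference of the numbers $M(j\varepsilon)$ has modulus at most $2^{n+1}(2n+5)\delta$. This modulus equals
$$\frac34\cdot\frac{(n+1)!\,\varepsilon^{n+1}}{\prod_{j=0}^{n+1}(3+j\varepsilon)},$$
and every factor in the product is at most 4. ■

## 5 Two Examples

For the density (32) take $g=1$. The function $\sigma(\varepsilon)=\frac{\varepsilon}{3+\varepsilon}(3x^2-1)$ is analytic with values in $C^\gamma$. By Theorem 3 there is a pair $(U,V)$ such that $\tau(U+\varepsilon V)$ has exactly the density (32) for $0\le\varepsilon\le\varepsilon_0$. There are also first order pointsets with

$$\sup_{0\le\varepsilon\le\varepsilon_0}D(f(\cdot;\varepsilon),\bar\mu_N^\varepsilon)\le C\,\frac{(\log N)^3}{N}. \tag{33}$$

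By Theorem 5, the left side of (33) stays above a positive constant, independent of $N$, for unreflected polynomial pointsets of any fixed degree.

The test problem from rarefied gas dynamics in [10] is the simplified Chapman–Enskog density

$$f(x;\varepsilon)=\frac{\big(1+\frac\varepsilon2x^3\big)^2}{1+\frac{15}{32}\varepsilon^2}\;\frac{e^{-x^2}}{\sqrt\pi},\qquad x\in\mathbb R . \tag{34}$$

Take $g=f(\cdot;0)$. Then $f/g$ is a polynomial of degree 6 in $x$ whose coefficients are analytic in $\varepsilon$. The norm of $x^n$ in $L^p(g\,dx)$ is at most $C_np^{n/2}$, so $\sigma$ is analytic with values in $E_3$. Theorem 3 gives first order pointsets with

$$D(f(\cdot;\varepsilon),\bar\mu_N^\varepsilon)\le C\,\frac{(\log N)^3}{N}+C\exp\big(-c\,\varepsilon^{-1/5}\big),\qquad0<\varepsilon\le\varepsilon_0 . \tag{35}$$

For the first order quantile expansion, Table I of [10] reports an excess discrepancy of about $0.2\,\varepsilon^2$. In (35) the term in $\varepsilon$ is smaller than every power of $\varepsilon$. This comparison is asymptotic; we have not evaluated the constants.

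The same argument applies on $\mathbb R^d$ to any family of probability densities $f=g\,P(x;\varepsilon)$. Here $g$ is a Maxwellian, and $P$ is a polynomial of degree at most $n$ in $x$, with coefficients analytic in $\varepsilon$ and $P(x;0)=1$. The right side of (35) is then replaced by
$$C\,\frac{\Lambda_d(N)(\log N)^3}{N}+C\exp\big(-c\,\varepsilon^{-2/(n+4)}\big).$$

## References

[1] C. Aistleitner, D. Bilyk and A. Nikolov, Tusnády's problem, the transference principle, and non-uniform QMC sampling, in: Monte Carlo and Quasi-Monte Carlo Methods (MCQMC 2016), Springer (2018), 169–180.

[2] C. Aistleitner and J. Dick, Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality, Acta Arith. 167 (2015), 143–171.

[3] V. Chernozhukov, I. Fernández-Val and A. Galichon, Rearranging Edgeworth–Cornish–Fisher expansions, arXiv:0708.1627.

[4] E.A. Cornish and R.A. Fisher, Moments and cumulants in the specification of distributions, Rev. Inst. Internat. Statist. 5 (1937), 307–320.

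[5] L. Devroye, Non-Uniform Random Variate Generation, Springer, New York (1986).

[6] F.J. Hickernell, Obtaining $O(N^{-2+\epsilon})$ convergence for lattice quadrature rules, in: Monte Carlo and Quasi-Monte Carlo Methods 2000, Springer (2002), 274–289.

[7] G.W. Hill and A.W. Davis, Generalized asymptotic expansions of Cornish–Fisher type, Ann. Math. Statist. 39 (1968), 1264–1273.

[8] B.F. Logan and L.A. Shepp, Optimal reconstruction of a function from its projections, Duke Math. J. 42 (1975), 645–659.

[9] B. Maga, The planar Gates of Hell problem via recursive matrix sparsification, arXiv:2612.02393 (2026).

[10] J. Struckmeier, Generation of random variates using asymptotic expansions, Computing 59 (1997), 331–347.

[11] P. Tsimpos, D. Sharp and Y. Marzouk, One-step generative flows from unpaired data: existence and obstructions, arXiv:2604.15439 (2026).

[12] V.V. Ulyanov, M. Aoshima and Y. Fujikoshi, Non-asymptotic results for Cornish–Fisher expansions, arXiv:1604.00539 (2016).
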